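# SQUARE-ROOT MANY CANDIDATES: EXACT OPTIMAL TRANSPORT FROM GAUSSIAN NOISE TO INTRINSICALLY LOW-DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow models are trained on pairs of noise and data. Pairing $N$ of each by global optimal transport (OT) in high dimension ordinarily means inspecting all $N^2$ pairs. Model-aligned sparse methods instead let a weak teacher choose $k$ candidates per noise vector. We ask how many candidates are needed to recover the optimal pairing exactly, for standard Gaussian noise in $\mathbb R^D$ and squared Euclidean cost.

We prove that $k=N^{1/2+o(1)}$ suffices on average, whatever $D$ is, for every dataset of polynomial spread and doubling dimension $o(\log N/(\log\log N)^2)$. With high probability, the exact plan is found in time $N^{3/2+o(1)}D$. Our teachers are dual potentials and may be arbitrarily poor. If the data are low-dimensional only above a resolution at which balls hold at most $\Lambda$ points, the bound becomes $k=N^{o(1)}\sqrt{N\Lambda}$. For every $\Lambda$, an instance with $D=N+1$ shows that this is optimal up to the factor $N^{o(1)}$, among algorithms that access the noise through its inner products with data points. The main tool is a second-moment bound, independent of $D$, on the number of near-maximizers of a Gaussian process with arbitrary drift on such a dataset.

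## 1 INTRODUCTION

Flow Matching (Lipman et al., 2023) needs a coupling between noise and data, and OT couplings give straighter flows than independent ones (Pooladian et al., 2023; Tong et al., 2024). Their cost usually confines them to minibatches. Model-Aligned Sparse Sinkhorn, or MASS (Anonymous, 2026), builds one plan for the whole dataset. A partially trained flow proposes $k$ real targets for each noise vector, and a relaxed transport problem is solved on those $kN$ edges.

The analysis of MASS gives sufficient conditions for the target marginal of this plan to beat a baseline. It does not bound the transport cost. The motivating question therefore remains: can a weak teacher and a sparse graph deliver global OT at subquadratic cost? The difficulty is that the two sides are unlike. The data may have low intrinsic dimension, but the noise fills $\mathbb R^D$. Algorithms that partition the ambient space, or cluster both point sets, gain nothing when $D$ is large.

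We show that structure on the data side is enough, because the noise is Gaussian. A teacher assigns prices to the data points, and a candidate is a point whose price-adjusted score is nearly the best. Whatever the prices, a Gaussian vector has on average at most about $\sqrt N$ distinguishable candidates.

The contributions below concern standard Gaussian noise and squared Euclidean cost. The upper bounds assume data of polynomial spread and doubling dimension $o(\log N/(\log\log N)^2)$.

- **A square-root law.** At every scale and for all prices, the number of separated near-maximizers has second moment at most $N^{1+o(1)}$ (Theorem 3.2). No density, smoothness or randomness of the data is needed.
- **Every teacher is useful.** Any price vector defines a network with $N^{3/2+o(1)}$ arcs. Solving it halves the teacher's dual suboptimality, up to a chosen rounding error. With high probability this holds even for prices fitted to the same noise sample (Theorem 3.3).
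- **Exact global OT in subquadratic time.** With high probability, $O(\log N)$ rounds return the optimal permutation in total time $N^{3/2+o(1)}D$ (Theorem 3.4).
- **A matching lower bound.** On an intrinsically one-dimensional dataset in $\mathbb R^{N+1}$, any algorithm that accesses the noise through its inner products with data points needs $N^{3/2-o(1)}$ of them (Theorem 3.5).

## 2 BACKGROUND

### 2.1 Optimal Transport and Prices

Let $Y=\{y_1,\dots,y_N\}\subset\mathbb R^D$ be fixed, and let $X_1,\dots,X_N$ be independent with law $\gamma=\mathcal N(0,I_D)$. Call $M_{ij}=\langle X_i,y_j\rangle$ a *score*. Minimizing $\sum_i\|X_i-y_{\sigma(i)}\|^2$ over permutations is the same as maximizing $M(\sigma)=\sum_iM_{i\sigma(i)}$. Write $\mathrm{OPT}$ for the maximum and $\mathrm{loss}(\sigma)=\mathrm{OPT}-M(\sigma)$.

A *teacher* is a price vector $\psi\in\mathbb R^Y$. It defines the one-step generator $x\mapsto\arg\max_y(\langle x,y\rangle-\psi_y)$. Its value, slack and dual suboptimality are

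$$\phi(x)=\max_{y\in Y}\big(\langle x,y\rangle-\psi_y\big),\qquad s(x,y)=\phi(x)+\psi_y-\langle x,y\rangle\ge0,$$

$$\mathrm{gap}(\psi)=\sum_i\phi(X_i)+\sum_y\psi_y-\mathrm{OPT}.$$

For every permutation $\sigma$,

$$\sum_is(X_i,y_{\sigma(i)})=\mathrm{gap}(\psi)+\mathrm{loss}(\sigma).\tag{1}$$

Taking $\sigma$ optimal shows that $\mathrm{gap}(\psi)\ge0$.

### 2.2 Intrinsic Dimension

A set is *$\rho$-separated* if its pairwise distances are at least $\rho$. Its *spread* is the ratio of its largest to its smallest distance. It has *doubling dimension* at most $d$ if each of its balls is covered by $2^d$ balls of half the radius. In that case a $\rho$-separated subset of diameter at most $K\rho$, with $K\ge1$, has at most $(6K)^d$ points: cover it by balls of radius at most $\rho/3$. We use only this packing bound.

## 3 EXACT TRANSPORT ON A TEACHER-ALIGNED NETWORK

### 3.1 How Many Candidates a Teacher Leaves

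For $S\subseteq Y$ and $t>0$, count the *$t$-near-maximizers*:

$$n_t(x;S,\psi)=\#\Big\{y\in S:\ \langle x,y\rangle-\psi_y\ \ge\ \max_{y'\in S}\big(\langle x,y'\rangle-\psi_{y'}\big)-t\Big\}.$$

The square root appears already on a line. Take $S=\{1,\dots,N\}$ and $\psi_j=j^2/(2N)$. The adjusted score is $Nx^2/2-(j-Nx)^2/(2N)$, so every $j$ within $\sqrt{2N}$ of $Nx$ is a $1$-near-maximizer. We show that no dataset of low doubling dimension and no prices do much worse.

### 3.2 Why Keeping Only the Candidates Is Not Enough

A poor teacher may offer the same candidates to every noise vector. The candidate graph then has no perfect matching. We therefore keep every target reachable, but reach unpromising targets in groups. Each group receives one optimistic score, and the error allowed in that score is proportional to the slack. By (1), the total error is then a fraction of the quantities we are trying to reduce.

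### 3.3 Algorithm

Appendix A.4 builds a tree with levels $\ell=0,\dots,L$ whose leaves are the data points. A node $v$ at level $\ell$ has a center $z_v\in Y$. The set $C_v$ of leaves below it lies within $2\delta_\ell$ of $z_v$, where $\delta_\ell$ halves at each level. Set $\beta=4\sqrt{\log N}$, $e_\ell=2\beta\delta_\ell$ and $\psi_v=\min_{y\in C_v}\psi_y$.

**Algorithm 1** Candidate search

**Input:** noise $x$, teacher $\psi$, tolerance $\varepsilon\in(0,1/2]$

1. Visit the root. At every visited node $v$, compute $f_v=\langle x,z_v\rangle-\psi_v$.
2. For $\ell=0,\dots,L-1$, let $f^*_\ell$ be the largest $f_v$ among visited nodes at level $\ell$. *Open* those with $f_v\ge f^*_\ell-(2+2/\varepsilon)e_\ell$, and visit their children.
3. Call a visited node *closed* if it was not opened. A closed leaf gets weight $w(x,v)=\langle x,z_v\rangle$. A closed node at level $\ell<L$ gets weight $w(x,v)=\langle x,z_v\rangle+e_\ell$.

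**Algorithm 2** One round

**Input:** teacher $\psi$, tolerance $\varepsilon$, rounding unit $\omega>0$

1. Run Algorithm 1 on each $X_i$. Add an arc from $i$ to each of its closed nodes $v$, with cost $-\omega\lceil w(X_i,v)/\omega\rceil$.
2. Add a zero-cost arc from each tree node to each child. Give every arc capacity $N+1$.
3. Compute an integral minimum-cost flow with unit supply at each $i$ and unit demand at each leaf. Compute optimal node potentials $\pi$.

**Return:** a permutation $\sigma$ obtained by splitting the flow into paths, and the new teacher $\psi'_y=-\pi(y)$.

### 3.4 Complexity Analysis

Rescaling the data does not change the optimal permutation, so we fix a resolution and call it $1$.

**Assumption 3.1.** There are integers $d\ge1$ and $1\le\Lambda\le N$, and a constant $c\ge1$, such that:

1. for all $\rho\ge1$ and $K\ge1$, each $\rho$-separated subset of $Y$ of diameter at most $K\rho$ has at most $(6K)^d$ points;
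2. each open unit ball centered at a data point contains at most $\Lambda$ data points;
3. all pairwise distances lie in $[N^{-c},N^c]$.

A set of doubling dimension at most $d$ and spread at most $N^c$ satisfies this with $\Lambda=1$, once its smallest distance is scaled to $1$. Larger $\Lambda$ allows high-dimensional structure below the resolution.

Throughout, $N$ exceeds a constant depending only on $c$. We write

$$\Gamma=\exp\big(C_0\,d\,(\log\log N)^2\big),$$

where $C_0$ depends only on $c$ and may increase between statements. Thus $\Gamma=N^{o(1)}$ when $d=o(\log N/(\log\log N)^2)$.

**Theorem 3.2 (square-root law).** *Under Assumption 3.1, let $\rho>0$ and $K\ge1$, and let $S\subseteq Y$ be $\rho$-separated. For every $\psi$ and $X\sim\gamma$,*

$$\mathbb E\,n_{K\rho}(X;S,\psi)^2\le\Gamma K^d\Lambda|S|.$$

**Theorem 3.3 (every teacher is useful).** *Under Assumption 3.1, fix $\varepsilon\in(0,1/2]$. With probability at least $1-N^{-4}$, the following holds for all $\psi$ and $\omega$ simultaneously. Algorithm 2 uses at most $\Gamma\varepsilon^{-d}N\sqrt{N\Lambda}$ arcs and score evaluations, and*

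$$\mathrm{gap}(\psi')+(1-\varepsilon)\,\mathrm{loss}(\sigma)\le\varepsilon\,\mathrm{gap}(\psi)+N\omega.\tag{2}$$

**Theorem 3.4 (exact transport).** *Under Assumption 3.1, let $W=\Gamma N\sqrt{N\Lambda}$. With probability at least $1-N^{-2}$ over the noise, $O(\log N)$ rounds started from $\psi=0$ return the unique optimal permutation. They use at most $W$ score evaluations and time $O(DW)+W^{1+o(1)}$, including preprocessing.*

Time counts unit-cost real arithmetic, in expectation over the coins of a shortest-path subroutine. The algorithm touches the noise only through scores, and no such algorithm can do much better in the worst case.

**Theorem 3.5 (lower bound).** *For each $1\le\Lambda\le N$ there is a dataset in $\mathbb R^{N+1}$ that satisfies Assumption 3.1 with $d=c=1$ and has the following property. Suppose a randomized algorithm knows $Y$ and accesses the noise only by adaptively evaluating at most*

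$$\tfrac1{120}\,N\sqrt{N\Lambda/\log N}$$

*scores. Then its probability of returning an optimal permutation tends to $0$ as $N\to\infty$, uniformly in $\Lambda$.*

All four theorems are proved in Appendix A.

## 4 APPLICATIONS

### 4.1 Data on or near a Manifold

The theory of MASS takes data sampled from a bounded density on a fixed compact submanifold $\mathcal M\subset\mathbb R^D$. Such a manifold has finite doubling dimension $d$. By a union bound, all sample distances exceed $N^{-3}$ with probability $1-O_{\mathcal M}(1/N)$. Theorem 3.4 therefore gives exact OT from standard Gaussian noise in time $N^{3/2+o(1)}D$.

Now move each data point arbitrarily by at most $\rho_0/4$. A $\rho$-separated set with $\rho\ge\rho_0$ comes from a $\rho/2$-separated subset of $\mathcal M$, so the packing condition holds above resolution $\rho_0$ with exponent $2d$. Provided condition 3 holds in units of $\rho_0$, the cost stays subquadratic whenever $\rho_0$-balls hold at most $N^{1-\Omega(1)}$ points.

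### 4.2 Pairing Fresh Noise

Semidiscrete couplings pair each fresh noise vector with its maximizer under fixed prices (Mousavi-Hosseini et al., 2026). A direct scan evaluates $N$ scores.

**Corollary 4.1.** *Under Assumption 3.1, fix $\psi$ and let $X\sim\gamma$. Algorithm 1 with $\varepsilon=1/2$ evaluates at most $\Gamma\sqrt{N\Lambda}$ scores in expectation. With probability at least $1-N^{-6}$, its best visited leaf is an exact maximizer.*

## 5 RELATED WORK

Three lines of work are closest. **Sparse and multiscale OT** restricts the problem to promising edges. MASS supplied our question and the idea of letting a weak teacher choose the edges. Bounding dual constraints over cells of a hierarchy is due to Schmitzer & Schnörr (2013), and Gerber & Maggioni (2017) adapt multiscale solvers to intrinsic dimension. Maggioni (2026) gives conditions for near-linear work at fixed accuracy when both measures are intrinsically low-dimensional. Xia et al. (2026) select edges by dual scores in high dimension and prove finite termination, with each update scanning all pairs. Our search follows tree methods for inner-product search (Ram & Gray, 2012), and our outer loop is a form of cost scaling (Gabow & Tarjan, 1989). Our contribution is the bound on the size of the search and the proof that it is optimal.

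**Exact geometric matching** has subquadratic algorithms in low ambient dimension (Sharathkumar & Agarwal, 2012; Gattani et al., 2023). We know of no earlier subquadratic exact bound that depends only on the intrinsic dimension of one side.

**Near-maximizers of Gaussian processes** are studied in the theory of multiple peaks (Chatterjee, 2014). Ota (2026) gives sharp bounds on the expected squared diameter of the near-maximal set in the presence of a drift. A diameter bound does not give our count, since a small ball may hold most of an unevenly spread dataset. Our proof borrows induction on square-root scales from Fourier decoupling (Bourgain & Demeter, 2015), random projection of doubling sets (Indyk & Naor, 2007), and subsampling from Clarkson & Shor (1989).

Table 1: Guarantees for pairing $N$ points with $N$ points, at polynomial spread.

| Method | Setting | Output | Work |
|---|---|---|---|
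| Dense solvers | any | exact | at least $N^2$ |
| Sharathkumar & Agarwal (2012) | planar integer points | exact | $N^{3/2+\delta}$, any $\delta>0$ |
| Gattani et al. (2023) | fixed $D$, common law, Euclidean cost | exact | $\tilde O(N^{2-1/(2D)})$ weighted nearest-neighbor operations |
| MASS | manifold data, neural teacher | conditional marginal bound | $kN$ edges |
| This paper | Gaussian noise, fixed doubling dimension of data, any $D$ | exact | $N^{3/2+o(1)}D$ |

## 6 CONCLUSION

For standard Gaussian noise, and data satisfying Assumption 3.1 with fixed $d$ and $c$, the worst-case number of score evaluations needed for exact OT is $N^{3/2\pm o(1)}\sqrt\Lambda$. The upper bound holds in every ambient dimension and starts from a teacher that knows nothing.

Three limits should be kept in view. The result is asymptotic: $\Gamma$ is large at practical sizes, and we report no experiments. Our teacher is a price vector, so the theorems do not certify the particular nearest-neighbor graph of MASS. Finally, the lower bound counts evaluations on a rough dataset in high dimension. It does not exclude faster algorithms for small $D$ or for a fixed smooth manifold.

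## A THEORETICAL ANALYSIS OF THE SQUARE-ROOT LAW

### A.1 Setup and Notation

Assumption 3.1 is in force through Appendix A.5. Its first condition is automatic once $6^d\ge N$, so we may assume $d\le\log N$. For every $\rho>0$ and $K\ge1$,

$$|S|\le\Lambda(6K)^d\quad\text{if $S\subseteq Y$ is $\rho$-separated and }\operatorname{diam}S\le K\max(\rho,1).\tag{3}$$

For $\rho\ge1$ this follows from condition 1. For $\rho<1$, apply condition 1 to a maximal $1$-separated subset of $S$, and condition 2 to the unit balls around its points.

Call $x$ *regular* if $|\langle x,y-y'\rangle|\le\beta\|y-y'\|$ for all $y,y'\in Y$. A standard Gaussian vector fails to be regular with probability at most $N^2e^{-\beta^2/2}=N^{-6}$.

We use two elementary facts.

- **(F1)** If a symmetric nonnegative matrix $H$ has row sums at most $R$, then $\alpha^\top H\alpha\le R\|\alpha\|^2$.
- **(F2)** Replacing a vector $g$ by $g+h$ changes each $e^{g_y-\max g}$ by a factor of at most $e^{\operatorname{osc}h}$, where $\operatorname{osc}h=\max h-\min h$.

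We also use two published algorithms, for graphs with $m$ arcs and integer data bounded by a polynomial in $m$. An integral minimum-cost flow can be computed deterministically in time $m^{1+o(1)}$ (van den Brand et al., 2023). In the absence of negative cycles, single-source shortest paths can be computed by a Las Vegas algorithm in expected time $m\log^{O(1)}m$ (Bernstein et al., 2022).

### A.2 Near-Maximizers: Second-Moment Bound

We begin with a deterministic inequality in a small dimension $r$. Its one-dimensional case is a crude form of Hilbert's inequality. Put $\kappa=5+4\log N$.

**Lemma A.1.** *Let $a$ range over at most $N$ indices, with $p_a\in\mathbb R^r$, $b_a\in\mathbb R$ and $\alpha_a\ge0$. Define*

$$E_a(u)=\exp\Big(\langle u,p_a\rangle+b_a-\max_{a'}\big(\langle u,p_{a'}\rangle+b_{a'}\big)\Big).$$

*Then*

$$\int_{[0,1]^r}\Big(\sum_a\alpha_aE_a(u)\Big)^2du\le(e^2\kappa)^r\sum_{a,a'}\alpha_a\alpha_{a'}\,\mathbf 1\{\|p_a-p_{a'}\|_\infty<1\}.$$

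*Proof.* Suppose first that the $p_a$ are distinct points of $\mathbb Z^r$. We show by induction on $r$ that the integral is at most $\kappa^r\sum_a\alpha_a^2$.

Let $r=1$. Since $E_a,E_{a'}\le1$,

$$E_aE_{a'}\le\min(E_a/E_{a'},\,E_{a'}/E_a)=e^{-|u(p_a-p_{a'})+b_a-b_{a'}|}.$$

Hence $\int_0^1E_aE_{a'}\,du\le\min(1,2/|p_a-p_{a'}|)$. The row sums of this matrix are at most $1+4\sum_{j\le N}1/j\le\kappa$, and (F1) applies.

For $r>1$, write $u=(u',u_r)$ and $p_a=(p'_a,j_a)$. For each integer $j$ that occurs, set

$$\phi_j(u')=\max_{a:\,j_a=j}\big(\langle u',p'_a\rangle+b_a\big),\qquad A_j(u')=\sum_{a:\,j_a=j}\alpha_a\,e^{\langle u',p'_a\rangle+b_a-\phi_j(u')}.$$

Then

$$\sum_a\alpha_aE_a(u)=\sum_jA_j(u')\exp\Big(u_rj+\phi_j(u')-\max_{j'}\big(u_rj'+\phi_{j'}(u')\big)\Big).$$

For fixed $u'$, the case $r=1$ bounds the $u_r$-integral of the square by $\kappa\sum_jA_j(u')^2$. The induction hypothesis gives $\int A_j^2\,du'\le\kappa^{r-1}\sum_{a:\,j_a=j}\alpha_a^2$. This proves the lattice case.

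In general, round each $p_a$ down coordinatewise. Each $\langle u,p_a\rangle$ decreases by an amount in $[0,r]$, so by (F2) each $E_a$ changes by a factor of at most $e^r$. Among indices rounded to the same point, raise every $b_a$ to the largest one. This leaves the maximum unchanged and can only increase $E_a$. Merge those indices, add their weights, and apply the lattice case. Merged indices satisfy $\|p_a-p_{a'}\|_\infty<1$, which gives the stated bound. □

For a nonempty finite set $S$ with prices $\psi$, define the soft count

$$F_S(x)=\sum_{y\in S}\exp\Big(\langle x,y\rangle-\psi_y-\max_{y'\in S}\big(\langle x,y'\rangle-\psi_{y'}\big)\Big)\in[1,|S|].$$

The next lemma removes the ambient dimension. It averages over an $r$-parameter family of vectors, each exactly Gaussian. The family is curved, but on a set of diameter $\rho^2$ its curvature is negligible for parameters of size $1/\rho$.

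**Lemma A.2 (decoupling).** *Let $t\ge1$ and $\rho\ge1$, and let $S\subseteq Y/t$ be nonempty with diameter at most $\rho^2$. There is a partition of $S$ into sets $S_a$ of diameter at most $2\rho$ such that, for all prices,*

$$\mathbb E\,F_S(X)^2\le\Gamma_0\sum_a\mathbb E\,F_{S_a}(X)^2,\qquad\Gamma_0=(\log N)^{O(d)}.$$

*Proof.* Dividing $Y$ by $t\ge1$ preserves regularity and condition 1. Choose a maximal $\rho$-separated subset $\{z_a\}$ of $S$. Assign each point of $S$ to a nearest $z_a$, and let $S_a$ be the resulting cells. Each $S_a$ lies within $\rho$ of $z_a$.

*The Gaussian family.* Put $r=d+1$ and $\theta=1/(r\beta\rho)$. Let $Z_0,\dots,Z_r$ be independent with law $\gamma$. For $u\in[0,1]^r$ define

$$X(u)=\sqrt{1-\theta^2\|u\|^2}\;Z_0+\theta\sum_{j=1}^ru_jZ_j.$$

Each $X(u)$ has law $\gamma$, so $\mathbb EF_S(X)^2=\mathbb E\int_{[0,1]^r} F_S(X(u))^2du$. The event that some $Z_j$ is irregular contributes at most $(r+1)N^{-6}N^2\le1$.

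*Linearization.* Suppose all the $Z_j$ are regular. Set $g_y=\langle Z_0,y\rangle-\psi_y$ and $p_a=\theta\,(\langle Z_j,z_a\rangle)_{j=1}^r$. For $y\in S_a$,

$$\langle X(u),y\rangle-\psi_y=g_y+\langle u,p_a\rangle+h_y(u),$$

$$h_y(u)=\Big(\sqrt{1-\theta^2\|u\|^2}-1\Big)\langle Z_0,y\rangle+\theta\sum_ju_j\langle Z_j,y-z_a\rangle.$$

As $y$ ranges over $S$, the first term of $h_y$ has oscillation at most $\theta^2r\cdot\beta\rho^2\le1$. The second has absolute value at most $\theta r\beta\rho=1$. Thus $\operatorname{osc}h(u)\le3$.

Let $b_a=\max_{y\in S_a}g_y$ and $\alpha_a=F_{S_a}(Z_0)$. By (F2), in the notation of Lemma A.1,

$$F_S(X(u))\le e^3\sum_a\alpha_aE_a(u).$$

*Collisions.* Apply Lemma A.1. The resulting bound is nonnegative, so we may drop the restriction to regular vectors. The weights $\alpha_a$ depend only on $Z_0$, and the points $p_a$ only on $Z_1,\dots,Z_r$. Therefore

$$\mathbb EF_S(X)^2\le1+e^6(e^2\kappa)^r\,\mathbb E\sum_{a,a'}\alpha_a\alpha_{a'}H_{aa'},\qquad H_{aa'}=\Pr(\|p_a-p_{a'}\|_\infty<1).$$

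The coordinates of $p_a-p_{a'}$ are independent centered Gaussians of standard deviation $\theta\|z_a-z_{a'}\|$. Hence $H_{aa'}\le\min\{1,(\theta\|z_a-z_{a'}\|)^{-r}\}$.

By condition 1, at most $(12r\beta)^d2^{jd}$ centers lie within distance $2^j/\theta$ of $z_a$, for each $j\ge0$. Summing over dyadic shells gives

$$\sum_{a'}H_{aa'}\le(12r\beta)^d\Big(1+\sum_{j\ge1}2^{jd-(j-1)r}\Big)=(12r\beta)^d(1+2^r).$$

By (F1) and $\sum_a\alpha_a^2\ge1$, the lemma holds with

$$\Gamma_0=1+e^6(e^2\kappa)^r(12r\beta)^d(1+2^r).$$

This is $(\log N)^{O(d)}$ because $d\le\log N$. □

*Proof of Theorem 3.2.* Let $t=\max(1,K\rho)$, and divide both $S$ and $\psi$ by $t$. Then $n_{K\rho}(x;S,\psi)\le eF_{S/t}(x)$.

Apply Lemma A.2 to $S/t$, then to each of its cells, and so on. After $j$ steps the cells have diameter at most $\lambda_j$, where $\lambda_0=N^c$ and $\lambda_{j+1}=2\sqrt{\lambda_j}$. Since $\lambda_j/4=(\lambda_0/4)^{2^{-j}}$, we reach $\lambda_J\le8$ for some $J=O(\log\log N)$.

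In the original units, a final cell has diameter at most $8t\le8K\max(\rho,1)$. By (3) it has at most $\Lambda(48K)^d$ points. Bounding each final soft count by the size of its cell,

$$\mathbb E\,n_{K\rho}(X;S,\psi)^2\le e^2\Gamma_0^J\sum_{\text{final cells }C}|C|^2\le e^2\Gamma_0^J(48K)^d\Lambda|S|.\qquad\square$$

### A.3 Teachers That Depend on the Sample

After one round the prices depend on the noise, and they have as many parameters as there are samples. We take a union bound over prices on subsets of the data instead. This step is the reason for proving a second-moment bound.

**Lemma A.3.** *Fix a $\rho$-separated $S\subseteq Y$ and $K\ge1$ with $t=K\rho\ge N^{-c}$. Outside an event of probability $2N^{-5}$, if all $X_i$ are regular, then*

$$\sup_\psi\sum_{i=1}^Nn_t(X_i;S,\psi)\le\Gamma K^dN\sqrt{N\Lambda}.$$

*Proof.* Let $k=\lceil\sqrt{N\Lambda}\rceil$. A *grid teacher of size $q\ge1$* is a set $Q\subseteq S$ of $q$ points with prices $\hat\psi$ in $t\mathbb Z\cap[0,\beta N^c+t]$. There are at most $(N(2+\beta N^{2c}))^q\le N^{(2c+2)q}$ of them. For each, Theorem 3.2 and Markov's inequality give

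$$\Pr\big(n_{2t}(X;Q,\hat\psi)\ge k\big)\le\Gamma(2K)^dq/N.$$

A binomial variable $B$ satisfies $\mathbb Ee^B\le e^{2\mathbb EB}$, so $\Pr(B\ge2\mathbb EB+x)\le e^{-x}$. Take $x=(2c+7)q\log N$ and a union bound. Except with probability $\sum_{q\ge1}N^{-5q}\le2N^{-5}$, every grid teacher satisfies

$$\#\{i:n_{2t}(X_i;Q,\hat\psi)\ge k\}\le A|Q|,\qquad A=2\Gamma(2K)^d+(2c+7)\log N.\tag{4}$$

Assume (4) and regularity. Fix any $\psi$, shifted so that $\min_S\psi=0$. Comparing with a point of price zero shows that every $t$-near-maximizer of every $X_i$ lies in $S'=\{y\in S:\psi_y\le\beta N^c+t\}$. Round the prices on $S'$ down to multiples of $t$, obtaining $\hat\psi$. For any $Q\subseteq S'$, a $t$-near-maximizer for $(S,\psi)$ that belongs to $Q$ is a $2t$-near-maximizer for $(Q,\hat\psi)$.

Let $h_m=\#\{i:n_t(X_i;S,\psi)\ge m\}$. For $m\ge2k$, form $Q$ by keeping each point of $S'$ independently with probability $2k/m$. By Chebyshev's inequality, each index counted by $h_m$ keeps at least $k$ near-maximizers with probability at least $1-2/k\ge1/2$. Averaging (4) over $Q$, with both sides zero when $Q$ is empty, gives

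$$h_m/2\le A\,\mathbb E|Q|\le2ANk/m.$$

Consequently $\sum_in_t(X_i;S,\psi)=\sum_{m=1}^Nh_m\le2Nk+4ANk\log N$. □

### A.4 The Tree and the Search

We use a standard hierarchy of nets (Krauthgamer & Lee, 2004). Set $\delta_\ell=2^{1-\ell}N^c$, and let $L=O(\log N)$ be the first level with $\delta_L\le N^{-c}$. Let $Y_0$ be a single data point, and extend $Y_\ell$ to a maximal $\delta_{\ell+1}$-separated subset $Y_{\ell+1}$ of $Y$. Then $Y_L=Y$.

Level $\ell$ has one node for each point of $Y_\ell$. Each point of $Y_{\ell+1}$ takes a parent in $Y_\ell$ at distance less than $\delta_\ell$, namely itself when possible. Summing these distances shows that $C_v$ lies within $2\delta_\ell$ of $z_v$.

To build the tree, keep for each $y\in Y$ the list of points of $Y_\ell$ within $4\delta_\ell$. Any point of $Y_{\ell+1}$ within $4\delta_{\ell+1}$ of $y$ is a child of a point on this list. These children are $\delta_{\ell+1}$-separated with diameter at most $20\delta_{\ell+1}$, so by (3) there are at most $120^d\Lambda$ of them. One greedy scan over $Y$ selects $Y_{\ell+1}$ and its parents, and a second updates the lists. The total time is $O(120^d\Lambda NLD)$. Since $\Lambda\le\sqrt{N\Lambda}$, this is $O(DW)$.

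For $z\in Y_{\ell+1}$ with parent node $v$, put $\psi^{(\ell+1)}_z=\psi_v$. These prices do not depend on the query $x$.

**Lemma A.4.** *Run Algorithm 1 on a regular $x$, and put $K=18\beta/\varepsilon$.*

1. *Every maximizer of $\langle x,y\rangle-\psi_y$ is a visited leaf.*
2. *Each $y\in Y$ lies in $C_v$ for exactly one closed node $v$, and $0\le w(x,v)-\langle x,y\rangle\le\varepsilon s(x,y)$.*
3. *At most $n_{K\delta_\ell}(x;Y_\ell,\psi^{(\ell)})$ nodes are visited at level $\ell\ge1$.*

*Proof.* Write $g_y=\langle x,y\rangle-\psi_y$ and $\phi=\max_yg_y$. By regularity, every node $v$ at level $\ell$ satisfies

$$\big|f_v-\max_{y\in C_v}g_y\big|\le e_\ell.\tag{5}$$

Suppose the level-$\ell$ ancestor of a maximizer is visited, with $\ell<L$. Its value is at least $\phi-e_\ell$, and all values at that level are at most $\phi+e_\ell$. So it is opened. Induction proves the first claim and shows that $|f^*_\ell-\phi|\le e_\ell$.

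Each root-to-leaf path contains exactly one closed node. At a closed leaf the weight is exact. At a closed node of level $\ell<L$, the weight exceeds $\langle x,y\rangle$ by an amount in $[0,2e_\ell]$ for every $y\in C_v$. Moreover,

$$g_y\le f_v+e_\ell<f^*_\ell-(1+2/\varepsilon)e_\ell\le\phi-2e_\ell/\varepsilon.$$

Thus $2e_\ell<\varepsilon s(x,y)$, which proves the second claim.

An opened node at level $\ell$ has $f_v\ge\phi-(3+2/\varepsilon)e_\ell$. By (5), this is within $(4+2/\varepsilon)e_\ell$ of the largest value at that level, visited or not. Under the prices $\psi^{(\ell+1)}$, the adjusted score of a child differs from its parent's value by at most $\beta\delta_\ell=e_\ell/2$. Every visited child is therefore a near-maximizer over $Y_{\ell+1}$ with tolerance $(5+2/\varepsilon)e_\ell\le K\delta_{\ell+1}$. □

*Proof of Corollary 4.1.* Correctness follows from Lemma A.4(1). For the cost, sum Lemma A.4(3) over levels and apply Theorem 3.2 with the Cauchy–Schwarz inequality. Irregular queries add at most $N^{-6}\cdot N(L+1)$ to the expectation. □

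### A.5 Main Transport Theorems

*Proof of Theorem 3.3.* Apply Lemma A.3 to $Y_1,\dots,Y_L$, with $\rho=\delta_\ell$ and $K=18\beta/\varepsilon$. Its hypothesis holds because $\delta_L>N^{-c}/2$. With probability at least $1-(2L+1)N^{-5}\ge1-N^{-4}$, all the $X_i$ are regular and all $L$ bounds hold. Lemma A.4(3) then bounds the number of visited nodes, for every $\psi$. The tree adds at most $NL$ arcs. This proves the size bound.

There is exactly one directed path from $i$ to each leaf $y_j$. Write its cost as $-\overline M_{ij}$. By Lemma A.4(2),

$$M_{ij}\le\overline M_{ij}\le M_{ij}+\varepsilon s(X_i,y_j)+\omega.\tag{6}$$

No arc is saturated, since the network is acyclic and the total supply is $N$. The residual graph of an optimal flow has no negative cycle. Let $\pi$ be its shortest-path distances from an added vertex joined to all nodes at cost zero. Every arc $a\to b$ of the network satisfies $\pi(b)\le\pi(a)+\mathrm{cost}(a,b)$, with equality if it carries flow. Summing along paths gives $\overline M_{ij}-\psi'_{y_j}\le\pi(i)$, with equality for $j=\sigma(i)$. Hence, by (6) and (1),

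$$\begin{aligned}\mathrm{OPT}+\mathrm{gap}(\psi')&\le\sum_i\pi(i)+\sum_y\psi'_y=\sum_i\overline M_{i\sigma(i)}\\&\le M(\sigma)+\varepsilon\big(\mathrm{gap}(\psi)+\mathrm{loss}(\sigma)\big)+N\omega.\end{aligned}$$

Substituting $M(\sigma)=\mathrm{OPT}-\mathrm{loss}(\sigma)$ gives (2). □

The passage from small loss to exactness is a standard isolation argument (Beier & Vöcking, 2006).

**Lemma A.5.** *Let $\zeta=N^{-5-c}$. With probability at least $1-N^{-2}/2$, only one permutation has loss at most $\zeta$.*

*Proof.* Let $V_{ij}=\max\{M(\sigma):\sigma(i)=j\}$. If two permutations have loss at most $\zeta$, then $|V_{ij}-V_{il}|\le\zeta$ for some $i$ and $j\ne l$. Given the other noise vectors, $V_{ij}-V_{il}$ equals $\langle X_i,y_j-y_l\rangle$ plus a constant. It is Gaussian with standard deviation at least $N^{-c}$, so this event has probability at most $\zeta N^c$. Sum over at most $N^3/2$ triples. □

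*Proof of Theorem 3.4.* Take $\varepsilon=1/2$ and $\omega=\zeta/(8N)$, and work on the events of Theorem 3.3 and Lemma A.5. Regularity gives $\mathrm{gap}(0)\le\beta N^{c+1}$. By (2), the gap after $T$ rounds is at most $2^{-T}\beta N^{c+1}+2N\omega$. The next round returns a permutation with

$$\mathrm{loss}(\sigma)\le2^{-T}\beta N^{c+1}+4N\omega.$$

For some $T=O(\log N)$ this is at most $\zeta$, so $\sigma$ is the unique optimum.

For the running time, translate the data so that the root center is the origin. This subtracts one score from each row, and changes neither slack, gap nor loss. Arc costs divided by $\omega$ are then integers of size $N^{O(1)}$, so the two algorithms quoted in Appendix A.1 apply. Computing all $\psi_v$ and splitting the flow into paths take $O(NL)$ time per round. Each score takes $O(D)$ time. Absorbing the number of rounds into $\Gamma$ completes the proof. □

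### A.6 A Setting Where the Bound Is Attained

*Proof of Theorem 3.5.* Let $n=\lceil N/\Lambda\rceil$ and $v_j=\lceil j/\Lambda\rceil$. Take

$$y_j=(v_j,\tfrac12\mathbf e_j)\in\mathbb R\times\mathbb R^N,$$

where $\mathbf e_j$ is the $j$-th basis vector. Distinct points have squared distance $(v_j-v_l)^2+1/2$, which gives conditions 2 and 3 with $c=1$. For $\rho\ge1$, the first coordinates of a $\rho$-separated subset are $\rho/\sqrt2$-separated. This gives condition 1 with $d=1$.

The scores are $M_{ij}=\xi_iv_j+g_{ij}/2$, where all $\xi_i$ and $g_{ij}$ are independent standard Gaussians. Reveal all $\xi_i$ for free and fix the algorithm's coins. An evaluation now reads one entry $g_{ij}$. Let the algorithm also read the entries $g_{i\sigma(i)}$ of its output.

Put $m=\lceil3\sqrt{n\log N}\rceil$. For large $N$ we have $m\le5\sqrt{N\log N/\Lambda}$. Also $m\to\infty$ and $m=o(N)$, uniformly in $\Lambda$. The number of entries read is thus at most

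$$\frac{N^2}{24m}+N\le\frac{N^2}{20m}.$$

*Many chosen entries are moderate.* Let $G$ be a standard Gaussian, and define $b$ by $\Pr(G>b)=m/N$. Then $0<b\le\sqrt{2\log N}$. Successively read entries are independent standard Gaussians. The number exceeding $b$ is therefore dominated by a binomial variable of mean at most $N/20$. With probability $1-o(1)$, this number is at most $N/10$ and at least $0.6N$ rows have $|\xi_i|\le1$. On this event, at least $N/2$ rows are *good*, meaning that $|\xi_i|\le1$ and $g_{i\sigma(i)}\le b$.

*Many swaps are cheap.* Split $[-n,2n]$ into $m$ equal intervals, each of length at most $\sqrt{n/\log N}$. Place each good row in the interval containing $n\xi_i+v_{\sigma(i)}$. By convexity, at least $\frac N4(\frac N{2m}-1)\ge N^2/(10m)$ unordered pairs $\{i,i'\}$ share an interval. For such a pair, the inequality $xy\le(x+y)^2/4$ gives

$$P_{ii'}:=(\xi_i-\xi_{i'})(v_{\sigma(i)}-v_{\sigma(i')})\le\frac1{4\log N}.$$

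Exchanging their targets changes $M(\sigma)$ by

$$\tfrac12\big(g_{i\sigma(i')}+g_{i'\sigma(i)}-g_{i\sigma(i)}-g_{i'\sigma(i')}\big)-P_{ii'}.$$

This is positive if both cross entries $g_{i\sigma(i')}$ and $g_{i'\sigma(i)}$ exceed $b+1/\log N$.

*Some unread swap improves the output.* Different pairs have disjoint cross entries, so at least $N^2/(20m)$ of these pairs have both unread. Given everything the algorithm has seen, unread entries are independent standard Gaussians. The Gaussian density at $b\ge0$ is at most $(b+1)\Pr(G>b)$, so

$$\Pr\Big(G>b+\frac1{\log N}\Big)\ge\Big(1-\frac{b+1}{\log N}\Big)\frac mN\ge\frac m{2N}.$$

The conditional probability that no such swap improves $\sigma$ is at most

$$\Big(1-\frac{m^2}{4N^2}\Big)^{N^2/(20m)}\le e^{-m/80}=o(1).\qquad\square$$

**Remark A.6 (both kinds of structure are needed).** At $\Lambda=N$ the dataset is a regular simplex, and $N^{2-o(1)}$ evaluations are necessary. Gaussian noise alone is therefore not enough. Now take the dataset with $\Lambda=1$, but set the first coordinate of every noise vector to zero. The scores are those of the simplex up to row constants, so $N^{2-o(1)}$ evaluations are again necessary. Low intrinsic dimension alone is not enough either.
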